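\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MH}{\mathsf{MH}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}

\title{Gradient Descent on Transformers at Minimal Over-parameterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How large must an attention layer be for gradient descent (GD) to fit its training
labels, and does the answer depend on the attention kernel? We study $H$ heads of
dimension $d$, trained on $N$ sequences of $n$ tokens in $\R^D$. Song et al.\ proved
linear convergence to zero loss under hypotheses that force $HD\ge Nn$. We show that,
for almost all data and initial weights, GD converges linearly from a small initial
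residual as soon as $H(2Dd-d^2+D)\ge Nn$. This threshold is exact: below it, the
infimum of the loss is positive for almost all labels. At twice this size, a suitably
scaled random initialization handles arbitrary labels. For Gaussian tokens, a
logarithmic excess in size gives an iteration count nearly linear in $Nn$. When only
the queries are trained, Softmax and Gaussian attention have the same exact threshold,
$HDd\ge Nn$. The earlier guarantee needed $Dd\ge Nn^2$ and covered only the Gaussian
kernel.
\end{abstract}

\section{Introduction}

An attention layer \cite{vaswani} with $H$ heads, embedding dimension $D$ and head
dimension $d$ has order $HDd$ weights. A parameter count suggests that it should fit
order $HDd$ real labels. For fully connected networks, GD is known to reach such a count
up to logarithmic factors \cite{bombari}. Attention poses an additional difficulty.
Each token is both an input to its own prediction and part of the context of all other
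predictions in its sequence, so the predictions cannot be treated as independent samples.

Song, Han, Zhang, Ding and Hong \cite{song} analyzed one layer with a label at each of
the $Nn$ training tokens. Their main result (their Theorem~2) gives linear convergence
when queries, keys and values are trained together. It assumes a bound on the initial
residual and full row rank of an $Nn\times HD$ feature matrix, so it needs $HD\ge Nn$.
The proof draws all its descent from the value weights. When only the queries are
trained, their Theorem~3 gives linear convergence for the Gaussian kernel under a
hypothesis that needs $Dd\ge Nn^2$, and only a stationarity bound for Softmax. They
leave open how far the requirements on size and initialization can be weakened.

We determine the smallest possible size. Our contributions are the following.
\begin{itemize}
\item We replace $HD\ge Nn$ by $H(2Dd-d^2+D)\ge Nn$, which admits at least $d+1$ times
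as many labels, and we prove that this cannot be improved by even one label. With a
paired random initialization, twice this size suffices for arbitrary labels.
\item For Gaussian tokens, we bound the smallest eigenvalue of the tangent kernel when
$HDd$ exceeds $Nn$ by a logarithmic factor. This gives an explicit step size and rate.
\item For query-only training, we prove that the exact threshold is $HDd\ge Nn$ for both
kernels. This gains a factor $Hn$ for the Gaussian kernel and supplies the missing
convergence theorem for Softmax.
\end{itemize}
As in \cite{song}, the weights stay near their initial values throughout training.

\section{Related Work}

Wu et al.\ \cite{wu} prove linear convergence for a shallow encoder whose width is
quadratic in the sample size. Qin et al.\ \cite{qin} prove it, under an initialization
condition, for one head with a feedforward block and residual connections. In mean-field
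models, Barboni et al.\ \cite{barboni} characterize injectivity of the tangent kernel
and deduce convergence from a small initial loss, again through the value weights.
Petit et al.\ \cite{petit} show that limits of the mean-field flow are global minimizers.
Deora et al.\ \cite{deora} and Arda et al.\ \cite{arda} need only polylogarithmically
many heads, but they assume realizability and obtain sublinear rates. Goel et al.\
\cite{goel} analyze a preconditioned method on a linear regression task. To our
knowledge, no earlier result has GD fit arbitrary labels with an attention layer whose
size matches the parameter count.

On the side of expressivity, Mahdavi et al.\ \cite{mahdavi} construct weights that
memorize $H(\min\{n,d\}-1)+1$ examples, with one query per sequence and explicit linear
independence hypotheses. For generic data and scalar labels we obtain order $HDd$
(Remark~\ref{rmk:compare}). Henry et al.\ \cite{henry} compute dimensions of attention
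function spaces, where the count $2Dd-d^2$ also appears. Sarangi et al.\ \cite{sarangi}
show that finitely many probes identify attention weights. Identifiability asks for
enough data to determine the weights, whereas GD needs the Jacobian to have full
\emph{row} rank.

We borrow several ideas. Madden and Thrampoulidis \cite{madden} derive the capacity of
two-layer networks from the generic rank of the Jacobian. Algebraic independence of
exponentials is classical, and Konda \cite{konda} treats exponentiated attention scores
as independent coordinates in a study of identifiability. Sign-paired initialization and
output scaling are standard in lazy training \cite{chizat,bombari}. Matching a zero
factor with a Gaussian factor is familiar from LoRA \cite{lora}. Hermite expansions and
matrix concentration are used for tangent kernels in \cite{oymak,montanari}. The new
ingredients here are the exact rank of the self-attention Jacobian
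(Lemmas~\ref{lem:transversal} and~\ref{lem:rank}) and the spectral estimates that gain
the factor $d$ (Lemmas~\ref{lem:mean} and~\ref{lem:norm}).

\section{Notations and Problem Description}

Throughout, $N,H\ge1$, $n\ge2$, $D\ge4$ and $2\le d\le D$. Sequence $i$ is a matrix
$X_i\in\R^{n\times D}$ with rows $x_{i1}^\top,\dots,x_{in}^\top$, and
$X\in\R^{Nn\times D}$ stacks the sequences. We index tokens by $a=(i,k)$. The weights are
$M=(W_h^Q,W_h^K,W_h^V)_{h\le H}$, each of size $D\times d$. The output vectors
$W_h^O\in\R^d$ are fixed and nonzero. Put
$A_h=W_h^Q(W_h^K)^\top/\sqrt d$ and $v_h=W_h^VW_h^O$. The model and loss of \cite{song} are
\[
\MH(M;X)_a=\sum_{h=1}^H\sum_{j=1}^n s^h_{aj}\,x_{ij}^\top v_h,\qquad
f(M)=\tfrac12\|\MH(M;X)-y\|^2,
\]
where $y\in\R^{Nn}$. The Softmax and Gaussian attention weights are, respectively,
\[
s^h_{aj}=\frac{\exp(x_a^\top A_hx_{ij})}{\sum_l\exp(x_a^\top A_hx_{il})},\qquad
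s^h_{aj}=\exp\Big(-\frac{\|(W_h^Q)^\top x_a-(W_h^K)^\top x_{ij}\|^2}{2\sqrt d}\Big).
\]

A set $\cM\subseteq\{Q,K,V\}$ with $Q\in\cM$ specifies the trained matrices. GD is the
iteration $M_{t+1}=M_t-\eta\nabla f(M_t)$ in those matrices. Let $J(M)$ be the Jacobian
of $\MH$ with respect to them, and put
\[
\sigma^2=\lambda_{\min}\big(J(M_0)J(M_0)^\top\big),\qquad \Lambda=\|J(M_0)\|,\qquad
p_\cM=Dd+d(D-d)\mathbf 1_{K\in\cM}+D\,\mathbf 1_{V\in\cM}.
\]
Thus $p_{\{Q\}}=Dd$ and $p_{\{Q,K,V\}}=2Dd-d^2+D$. Unmarked norms are Euclidean or
spectral, and ``almost every'' (a.e.) refers to Lebesgue measure.

\paragraph{Paired initialization.} Let $H$ be even, $\rho\in\{1,d\}$ and
$\alpha,\beta>0$. Group the heads in pairs, and draw each pair as follows. All draws are
independent of each other and of the data.
\begin{itemize}
\item The first $\rho$ query columns are shared by the two heads and are
$\mathcal N(0,\beta^2d\,I_D/D)$. The other query columns are zero.
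\item All key and value columns are $\mathcal N(0,I_D/D)$. The value columns and the
first $\rho$ key columns are shared. The other key columns are private to each head.
\item The two output vectors are $\alpha e_1$ and $-\alpha e_1$.
\end{itemize}
The two heads have equal $A_h$ and opposite $v_h$. Hence $\MH(M_0;X)=0$ for Softmax, and
also for the Gaussian kernel if $\rho=d$. The case $\rho=d$ is the usual symmetric
initialization. The heads are not tied during training.

\section{Convergence Analysis}

The results fall into two groups. All proofs are in the Appendix.

\textbf{Minimal size for Softmax attention.} Each head contributes exactly $p_\cM$ to the
rank of the Jacobian, until the rank reaches $Nn$. This determines the threshold for GD.

\textbf{Comparison of the kernels.} With only the queries trained, each head contributes
$Dd$, whichever kernel is used.

\subsection{Convergence to a global optimum}

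\begin{theorem}\label{thm:rank}
Consider Softmax attention. For a.e.\ $(X,M)$ and every set $\Omega$ of tokens, the rows
of $J(M)$ indexed by $\Omega$ have rank $\min\{|\Omega|,Hp_\cM\}$. In particular,
$\operatorname{rank}J(M)=\min\{Nn,Hp_\cM\}$.
\end{theorem}

No relation between $n$ and $D$ is required, and $H=1$ is allowed. The main theorem
turns this rank into a convergence guarantee.

\begin{theorem}\label{thm:main}
Consider Softmax attention.
\begin{enumerate}
\item[(1)] Suppose $Hp_\cM\ge Nn$. For a.e.\ $(X,M_0)$ we have $\sigma>0$, and there is
$\nu>0$ with the following property. If $\|\MH(M_0;X)-y\|\le\nu$ and
$0<\eta\le\Lambda^{-2}$, then
\begin{equation}\label{eq:rate}
f(M_t)\le(1-\eta\sigma^2/2)^{2t}f(M_0)\qquad\text{for all }t\ge0.
\end{equation}
\item[(2)] Suppose $Hp_\cM<Nn$. For every $X$ and all values of the untrained weights,
$\inf f>0$ for a.e.\ $y$.
\item[(3)] Use the paired initialization, and suppose that either
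\[
\rho=d\ \text{ and }\ Hp_\cM\ge2Nn,\qquad\text{or}\qquad
\rho=1\ \text{ and }\ HD\min\{d-\tfrac12,\tfrac D2\}\ge Nn.
\]
For a.e.\ $X$, almost surely $\sigma>0$, and there is a finite $\alpha_0$ such that
\eqref{eq:rate} holds for every $y$, every $\alpha\ge\alpha_0\|y\|$ and every
$0<\eta\le\Lambda^{-2}$.
\end{enumerate}
\end{theorem}

\begin{rmk}\label{rmk:compare}
Part (1) has the same form as Theorem~2 of \cite{song}, with $HD$ replaced by
$H(2Dd-d^2+D)$. In the usual architecture $d=D/H$ with a fixed number of heads, the
required embedding dimension drops from order $Nn$ to order $\sqrt{Nn}$. Part (3) is
within a factor $2$ of the necessary size. For $\cM=\{Q\}$ and $2d-1\le D$, it is within
a factor $2d/(2d-1)$. If only $m$ prescribed tokens carry labels, the theorem holds with
$Nn$ replaced by $m$, by the same proof.
\end{rmk}

\begin{rmk}
``Almost every $X$'' cannot be replaced by the condition that any $D$ tokens are
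linearly independent. Take $n=2$, $x_{i1}=c(2i)$ and $x_{i2}=c(2i+1)$, where
$c(t)=(1,t,\dots,t^{D-1})^\top$. The outputs depend on $A_h$ only through the two
polynomials $c(t+\epsilon)^\top A_h(c(t+1)-c(t))$, $\epsilon\in\{0,1\}$. These have
degree at most $2D-3$, so $\operatorname{rank}J\le5HD$ for every $d$.
\end{rmk}

Theorem~\ref{thm:main} does not bound $\sigma$ from below. The next theorem does so for
Gaussian tokens.

\begin{theorem}\label{thm:quant}
For each $\gamma\ge1$ there are $c,C,D_0>0$ for which the following holds. Let
$D\ge D_0$, let $H$ be even, let $\max\{Nn,H\}\le D^\gamma$, and assume
\begin{equation}\label{eq:size}
H\ge\Big(1+\frac nD+\frac{Nn}{Dd}\Big)\log^{12}D.
\end{equation}
Consider Softmax attention with independent $\mathcal N(0,I_D)$ tokens, and the paired
initialization with $\rho=1$ and $\beta=\log^3D$. With probability at least
$1-e^{-c\log^2D}$, we have $\sigma^2\ge c\,\alpha^2HD/\log^4D$. On the same event, for
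every $y$ and every $\alpha\ge D^C\|y\|$, GD with $\eta=(\alpha^2NnHD\log^{11}D)^{-1}$
satisfies
\[
f(M_t)\le\Big(1-\frac1{Nn\log^{16}D}\Big)^tf(M_0)\qquad\text{for all }t\ge0.
\]
\end{theorem}

\begin{rmk}
If $N\ge d$ and $Nn\ge Dd$, then \eqref{eq:size} follows from $HDd\ge3Nn\log^{12}D$.
Since $p_\cM\le3Dd$, Theorem~\ref{thm:main}(2) shows that this size is optimal up to the
logarithmic factor. We have not optimized the powers of $\log D$.
\end{rmk}

\subsection{Softmax vs Gaussian kernel: the thresholds coincide}

\begin{theorem}\label{thm:kernel}
Let $\cM=\{Q\}$. Theorem~\ref{thm:rank}, Theorem~\ref{thm:main}(1)--(2), and the case
$\rho=d$ of Theorem~\ref{thm:main}(3) also hold for Gaussian attention. For both kernels,
therefore, the exact threshold is $HDd\ge Nn$.
\end{theorem}

The condition $Dd\ge Nn^2$ in \cite{song} comes from asking one head to control all
$Nn^2$ attention scores. It is enough to control one direction per token, and the tokens
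can be divided among the heads.

\textbf{Example.} Song et al.\ exhibit a non-optimal stationary point for Softmax with
$X_1=I_2$ and $v_1=(3,3)^\top$. Both tokens then have the same value $x_{1j}^\top v_1$,
so their weighted average does not depend on the queries. Equalities of this kind hold
only on a null set. Theorem~\ref{thm:kernel} shows that they do not affect the threshold.
It does not compare the speeds of the two kernels or their landscapes far from
initialization.

\section{Conclusion and Future Work}

On generic data, an attention layer can use all of its non-redundant parameters. This
gives the exact size at which GD converges from a small residual, and the size for
arbitrary labels within a factor two. Three questions remain open. The first is whether
that factor can be removed. The second is whether the same sizes suffice with independent
heads and a standard output scale, since our guarantees for arbitrary labels use pairing
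and a large $\alpha$. The third is the threshold for data with repeated tokens, which our
almost-everywhere statements do not cover.

\appendix
\section{Appendix}

\subsection{Notations}

We write $\odot$ for the entrywise product. For subspaces
$\mathcal A,\mathcal B\subseteq\R^D$, the space $\mathcal A\otimes\mathcal B$ is spanned
by the matrices $zz'^\top$ with $z\in\mathcal A$ and $z'\in\mathcal B$. For $s\in\R^n$
with $\sum_js_j=1$, put
\[
\mu_i(s)=\sum_js_jx_{ij},\qquad
\Sigma_i(s)=\sum_js_jx_{ij}x_{ij}^\top-\mu_i(s)\mu_i(s)^\top.
\]
Consider a Softmax head $(A,v)$ with attention vector $s_a$ at token $a=(i,k)$. The
derivative of its output at $a$ in the direction $(B,\dot v)$ is
\begin{equation}\label{eq:der}
x_a^\top B\,\Sigma_i(s_a)\,v+\dot v^\top\mu_i(s_a).
\end{equation}

A \emph{unit} is a single head in the unrestricted model, or a pair of heads in the
paired initialization. Its \emph{free entries} are all its weights in the first case, and
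its independent Gaussian entries in the second. If the heads of a pair move in directions
$(B_1,\dot v_1)$ and $(B_2,\dot v_2)$, the derivative of their sum is \eqref{eq:der} at
$(B_1-B_2,\dot v_1+\dot v_2)$.

Let $\cK$ be the span of the key columns of a unit. Let $\cQ$ be the span of its query
columns if $K\in\cM$, and let $\cQ=0$ otherwise. As the trained matrices move, $B$ ranges
over exactly
\begin{equation}\label{eq:T}
\cT=\R^D\otimes\cK+\cQ\otimes\R^D,\qquad
p:=\dim\cT=D^2-(D-\dim\cQ)(D-\dim\cK).
\end{equation}
Independently, $\dot v$ ranges over $\R^D$ if $V\in\cM$, and is zero otherwise. For a.e.\
value of the free entries,
\begin{equation}\label{eq:p}
\begin{aligned}
p+D\,\mathbf 1_{V\in\cM}&=p_\cM&&\text{for a single head, or a pair with }\rho=d,\\
p&\ge D\min\{2d-1,D\}&&\text{for a pair with }\rho=1.
\end{aligned}
\end{equation}
In every case $p\ge D$. Also $\cQ=0$ or $p\ge3D$, because $2Dd-d^2\ge4D-4\ge3D$.

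\subsection{Lemmas for Theorems \ref{thm:rank} and \ref{thm:main}}\label{sec:lem1}

The first two lemmas are standard. We include their proofs for completeness.

\begin{lemma}\label{lem:gd}
For either kernel, suppose $\sigma>0$, and let $L>0$ be a Lipschitz constant of $J$ on the
unit ball around $M_0$. Put $R=\min\{1,\sigma^2/(8\Lambda L)\}$ and
$\nu=\sigma^2R/(4\Lambda)$. If $\|\MH(M_0;X)-y\|\le\nu$ and $0<\eta\le\Lambda^{-2}$, then
\eqref{eq:rate} holds. Multiplying $W^O$ by $\alpha>0$ multiplies $\sigma,\Lambda,L$ and
$\nu$ by $\alpha$.
\end{lemma}

\begin{lemma}\label{lem:exp}
Let $g_1,\dots,g_m$ be linearly independent real polynomials in $z$ with zero constant
terms. If $P$ is a nonzero real polynomial, then $P(z,e^{g_1(z)},\dots,e^{g_m(z)})\ne0$
for a.e.\ $z$.
\end{lemma}

\begin{lemma}\label{lem:transversal}
Fix $\cT$ of the form \eqref{eq:T}, with $\cQ=0$ or $p\ge3D$. Let $G$ be a set of at most
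$p$ tokens. For a.e.\ $X$, one can choose for each $a\in G$ a difference $\delta_a$ of two
tokens of its sequence so that the functionals $B\mapsto x_a^\top B\delta_a$, $a\in G$,
are linearly independent on $\cT$.
\end{lemma}

\begin{lemma}\label{lem:rank}
Consider a Softmax layer of $U$ units of the same type, and let $p$ be the generic
dimension of $\cT$. For a.e.\ data and free entries, the rows of $J$ indexed by any set
$\Omega$ have rank $\min\{|\Omega|,\,U(p+D\,\mathbf 1_{V\in\cM})\}$.
\end{lemma}

\subsection{Proof of Theorems \ref{thm:rank} and \ref{thm:main}}\label{sec:proofmain}

Theorem~\ref{thm:rank} is Lemma~\ref{lem:rank} for single heads. Together with
Lemma~\ref{lem:gd}, it gives Theorem~\ref{thm:main}(1).

For part (3), apply Lemma~\ref{lem:rank} with $U=H/2$. By \eqref{eq:p} and Fubini's
theorem, for a.e.\ $X$ we have $\sigma>0$ almost surely. Let $\nu_1$ be the value of $\nu$
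at $\alpha=1$. The initial residual has norm $\|y\|$ for every $\alpha$, so
Lemma~\ref{lem:gd} applies once $\alpha\ge\|y\|/\nu_1$.

For part (2), \eqref{eq:der} and \eqref{eq:T} give
$\operatorname{rank}J\le Hp_\cM<Nn$ at every point. By Sard's theorem, the set
$\mathcal Y$ of attainable outputs is null. We need the same for its closure, since
$\inf f=0$ exactly when $y\in\overline{\mathcal Y}$. The set $\mathcal Y$ is definable in
the real exponential field, which is o-minimal \cite{wilkie}. In an o-minimal expansion of
the real field, a definable subset of $\R^m$ is null exactly when its dimension is below
$m$, and closure preserves dimension \cite[Chapters 3--4]{dries}. Hence
$\overline{\mathcal Y}$ is null. \qed

\subsection{Lemmas for Theorem \ref{thm:quant}}\label{sec:lem2}

We work under the hypotheses of Theorem~\ref{thm:quant}, with $\alpha=1$ and
$\ell=\log D$. Constants $c,C>0$ depend only on $\gamma$ and may change from line to line,
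and $D$ is large. An event is \emph{overwhelming} if it fails with probability at most
$e^{-c\ell^2}$. An intersection of $D^C$ such events is again overwhelming.

Write $z=(z',z'')$ for the first $\lfloor D/2\rfloor$ and the remaining coordinates of
$z\in\R^D$. Call $X$ \emph{regular} if, for all $i$ and all $a\ne b$,
\begin{gather*}
\|x_a'\|^2,\ \|x_a''\|^2\in[D/3,2D/3],\qquad
|x_a'\cdot x_b'|,\ |x_a''\cdot x_b''|\le\ell\sqrt D,\\
\|X_i\|^2\le5(n+D),\qquad \|X\|^2\le5(Nn+D).
\end{gather*}
Standard Gaussian tail bounds show that regularity is overwhelming.

The first head of a pair has $A=\ell^3w\kappa^\top$ and value vector $v$. Here
$\omega=(w,\kappa,v)$ consists of independent $\mathcal N(0,I_D/D)$ vectors. Define
\begin{gather*}
\tau_a=\Sigma_i(s_a)v=\sum_j\pi_{aj}x_{ij},\qquad
\pi_{aj}=s_{aj}\,v\cdot(x_{ij}-\mu_i(s_a)),\\
\Gamma(\omega)=\big[(x_a'\cdot x_b')(\tau_a''\cdot\tau_b'')\big]_{a,b}.
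\end{gather*}
We use two facts of Schur: if $P,P'\succeq0$, then $P\odot P'\succeq0$ and
$\|P\odot P'\|\le\|P\|\max_aP'_{aa}$.

We also use the matrix Chernoff bounds \cite{tropp}. Let $Y_j$ be independent
$m\times m$ matrices with $0\preceq Y_j\preceq RI$, and let $Y=\sum_jY_j$. Then
\begin{align}
\Pr(\lambda_{\min}(Y)\le\mu/2)&\le m\,e^{-\mu/(8R)}&&\text{if }\E Y\succeq\mu I,\label{eq:low}\\
\Pr(\|Y\|\ge t)&\le m\,2^{-t/R}&&\text{if }t\ge6\|\E Y\|.\label{eq:up}
\end{align}

\begin{lemma}\label{lem:trunc}
Let $Y_j\succeq0$ be at most $D^C$ independent matrices of size at most $D^C$. Suppose
that $\E\|Y_j\|^2\le D^C$ and $\Pr(\|Y_j\|>R)\le e^{-c\ell^2}$ for all $j$, and that
$\sum_j\E Y_j\succeq\mu I$ with $\mu\ge\max\{1,c\ell^2R\}$. Then the event
$\sum_jY_j\succeq(\mu/4)I$ is overwhelming.
\end{lemma}

\begin{lemma}\label{lem:mean}
For every regular $X$, we have $\E_\omega\Gamma(\omega)\succeq cD^2\ell^{-4}I$.
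\end{lemma}

\begin{lemma}\label{lem:norm}
The following event in $(X,\omega)$ is overwhelming:
\[
\max_a\sum_j|\pi_{aj}|\le4\ell\qquad\text{and}\qquad
\|\Gamma(\omega)\|\le C\ell^6(Nn+nD+D^2).
\]
\end{lemma}

\subsection{Proof of Theorem \ref{thm:quant}}

\textbf{Step 1: summing over pairs.} By Lemma~\ref{lem:norm} and Markov's inequality, the
following event in $X$ is overwhelming: $X$ is regular, and the event of
Lemma~\ref{lem:norm} is overwhelming conditionally on $X$. Fix such an $X$. We have
$\|\Gamma\|\le\operatorname{tr}\Gamma\le D^C\|v\|^2$, so $\E_\omega\|\Gamma\|^2\le D^C$.
Since $d\le D$, condition \eqref{eq:size} gives
\[
HD^2\ell^{-4}\ge\ell^2\cdot\ell^6(Nn+nD+D^2).
\]
Lemmas~\ref{lem:trunc} and~\ref{lem:mean} now show that, with overwhelming probability,
\[
\sum_{u=1}^{H/2}\Gamma(\omega_u)\succeq cHD^2\ell^{-4}I
\]
and every pair satisfies $\max_a\sum_j|\pi_{aj}|\le4\ell$. Fix such vectors $\omega_u$.

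\textbf{Step 2: summing over private key columns.} Pair $u$ has $2(d-1)$ private key
columns $\zeta$. They do not affect the attention weights at $M_0$. By \eqref{eq:der}, the
gradient of output $a$ in the query column matching $\zeta$ is
$\pm d^{-1/2}(\zeta\cdot\tau_a)x_a$. Therefore
\[
J(M_0)J(M_0)^\top\succeq\sum_\zeta Y_\zeta,\qquad
Y_\zeta=d^{-1}\big[(x_a\cdot x_b)(\zeta\cdot\tau_a)(\zeta\cdot\tau_b)\big]_{a,b}.
\]
The $Y_\zeta$ are independent, and
\[
\E Y_\zeta=\frac1{dD}\big[(x_a\cdot x_b)(\tau_a\cdot\tau_b)\big]_{a,b}
\succeq\frac{\Gamma(\omega_u)}{dD}.
\]
Since $2(d-1)\ge d$, we get $\sum_\zeta\E Y_\zeta\succeq cHD\ell^{-4}I$.

The event $\max_b|\zeta\cdot x_b|\le\ell$ is overwhelming. On it,
$|\zeta\cdot\tau_a|\le4\ell^2$, and so $\|Y_\zeta\|\le C\ell^4(Nn+D)/d$. We always have
$\|Y_\zeta\|\le D^C\|\zeta\|^2$. By \eqref{eq:size}, $HDd\ge\ell^{12}(Nn+D)$. Thus
Lemma~\ref{lem:trunc} applies and gives $\sigma^2\ge cHD\ell^{-4}$.

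\textbf{Step 3: the rate.} With overwhelming probability, every key column and every $w$
has inner product at most $\ell$ in absolute value with every token, and all weights have
norm at most $D^C$. One head then contributes at most
\[
d^{-1}\|x_a\|^2\|(W^K_h)^\top\tau_a\|^2+d^{-1}\|(W^Q_h)^\top x_a\|^2\|\tau_a\|^2
+\|\mu_i(s_a)\|^2\le C\ell^{10}D
\]
to the squared norm of row $a$ of $J(M_0)$. Hence $\Lambda^2\le C\ell^{10}NnHD$.

The scores are quadratic in the weights, and the first two partial derivatives of Softmax
are bounded. The chain rule therefore gives $L\le D^C$ on the unit ball around $M_0$, so
$\nu\ge D^{-C}$ in Lemma~\ref{lem:gd}.

Now restore $\alpha$. Then $\nu\ge\alpha D^{-C}\ge\|y\|$. The stated step size satisfies
$\eta\le\Lambda^{-2}$ and $\eta\sigma^2/2\ge c/(Nn\ell^{15})\ge1/(Nn\ell^{16})$.
Lemma~\ref{lem:gd} completes the proof. \qed

\subsection{Proof of the Lemmas in Section \ref{sec:lem1}}

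\begin{proof}[Proof of Lemma \ref{lem:gd}]
Write $r_t=\MH(M_t;X)-y$ and $J_t=J(M_t)$. On the ball of radius $R$ around $M_0$, we
have $\|J-J_0\|\le\epsilon:=\sigma^2/(8\Lambda)\le\Lambda$. Suppose that $M_k$ lies in this
ball and $\|r_k\|\le(1-\eta\sigma^2/2)^k\|r_0\|$ for all $k\le t$. Then
\[
\|M_{t+1}-M_0\|\le2\eta\Lambda\sum_{k\le t}\|r_k\|\le4\Lambda\|r_0\|/\sigma^2\le R.
\]
Let $\bar J$ be the average of $J$ on the segment from $M_t$ to $M_{t+1}$. Then
$r_{t+1}=(I-\eta\bar JJ_t^\top)r_t$, and
$\|\bar JJ_t^\top-J_0J_0^\top\|\le3\Lambda\epsilon\le\sigma^2/2$. Since
$\|I-\eta J_0J_0^\top\|\le1-\eta\sigma^2$, the induction continues. The scaling claim
holds because $\MH$ is linear in $W^O$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:exp}]
The function is a finite sum $\sum_{\mathbf k}P_{\mathbf k}(z)e^{\mathbf k\cdot g(z)}$
with nonzero polynomials $P_{\mathbf k}$. Choose $z_0$ at which no $P_{\mathbf k}$
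vanishes and the numbers $\mathbf k\cdot g(z_0)$ are distinct. On the line $z=tz_0$, the
exponents are distinct polynomials in $t$ that vanish at $0$. Their differences therefore
grow at least linearly in absolute value, and one term dominates the sum as $t\to\infty$.
The function is thus real analytic and not identically zero, so its zero set is null.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:transversal}]
Once the indices defining the differences are fixed, independence means that one of
finitely many polynomials in $X$ is nonzero. It therefore suffices to find one suitable $X$.

\textbf{Step 1: cells.} If $a$ is the only member of $G$ in its sequence, then $x_a$ and
$\delta_a$ can be chosen arbitrarily. The functionals $x^\top B\delta$ span the dual of
$\cT$, so such tokens can be added at the end, one at a time. We may assume there are none.

Split $G$ into $m$ cells of sizes $n_c\in\{2,3\}$, each inside one sequence. Let every
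token of cell $c$ use the difference $\delta_c$ of the first two tokens of that cell.
Subtract the second functional of the cell from the first. The cell then provides
$\delta_c^\top B\delta_c$ and $n_c-1$ functionals $x^\top B\delta_c$. All the vectors
$\delta_c$ and $x$ that occur can be chosen freely.

Fix generic $\delta_1,\dots,\delta_m$. For $I\subseteq\{1,\dots,m\}$, put
\[
n_I=\sum_{c\in I}n_c,\qquad
\cT_I=\{B\in\cT:B\delta_c=0\text{ for all }c\in I\},\qquad p_I=p-\dim\cT_I.
\]

\textbf{Step 2: $p_I\ge n_I$.} Let $\Delta=\{\delta_c:c\in I\}^\perp$, $q=\dim\cQ$ and
$r=\dim\cK$. If $\cQ'$ is a complement of $\cQ$, then
$\cT=(\cQ'\otimes\cK)\oplus(\cQ\otimes\R^D)$. It follows that
\[
\cT_I=\R^D\otimes(\cK\cap\Delta)+\cQ\otimes\Delta,\qquad
p_I=(D-q)\min\{|I|,r\}+q\min\{|I|,D\}.
\]
If $q=0$, then $p_I=\min\{D|I|,p\}$. Otherwise $p\ge3D$, and
$p_I\ge p\min\{|I|/D,1\}$. In both cases $p_I\ge\min\{3|I|,p\}\ge n_I$.

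\textbf{Step 3: the quadratic functionals.} Any two chains of subspaces have a common
adapted basis. So there is a basis $(b_j)$ of $\R^D$ that contains bases of $\cQ$,
$\cK\cap\Delta$ and $\Delta$. Then $\cT_I$ is spanned by a subset of the matrices
$b_jb_l^\top$. Its antisymmetric subspace has one dimension for each pair $j<l$ such that
both $b_jb_l^\top$ and $b_lb_j^\top$ are in that subset. Its dimension is therefore at most
$\frac12\dim\cT_I$.

This subspace is the common kernel in $\cT_I$ of all the functionals
$\delta^\top B\delta$. Hence these functionals span a space of dimension at least
$(p-p_I)/2$ on $\cT_I$. By genericity, the functionals $\delta_c^\top B\delta_c$ with
$c\notin I$ have rank at least $\min\{m-|I|,(p-p_I)/2\}$ on $\cT_I$.

\textbf{Step 4: an independent transversal.} Let $\mathcal S$ be the span of all $m$
quadratic functionals, and let $\mathcal U_c=\{B\mapsto x^\top B\delta_c:x\in\R^D\}$. The
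space $\sum_{c\in I}\mathcal U_c$ is the annihilator of $\cT_I$. Therefore
\[
\dim\Big(\mathcal S+\sum_{c\in I}\mathcal U_c\Big)
\ge\min\Big\{p_I+m-|I|,\ \frac{p+p_I}2\Big\}\ge n_I+m-|I|.
\]
The last inequality uses Step 2 and $p\ge|G|\ge n_I+2(m-|I|)$. Taking $I=\emptyset$ gives
$\dim\mathcal S=m$. Modulo $\mathcal S$, we thus have
$\dim\sum_{c\in I}\mathcal U_c\ge\sum_{c\in I}(n_c-1)$ for every $I$. Rado's theorem
\cite{rado} states that these inequalities are necessary and sufficient for choosing
$n_c-1$ vectors from each $\mathcal U_c$ that are jointly independent in the quotient.
This choice supplies the remaining vectors $x$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rank}]
The upper bound follows from \eqref{eq:der} and \eqref{eq:T}. We prove the lower bound for
a fixed $\Omega$.

\textbf{Step 1: the attention weights may be chosen freely.} Let $z$ collect the data and
the free entries. For unit $u$ and token $a=(i,k)$, the score $x_a^\top A_ux_{ij}$ is a
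polynomial in $z$. It contains the monomial
\begin{equation}\label{eq:mono}
(x_{ik})_1\,(x_{ij})_2\,(W_u^Q)_{11}\,(W_u^K)_{21},
\end{equation}
which occurs in no other score. So the scores are linearly independent polynomials.

By \eqref{eq:der}, the entries of $J$ are polynomials in $z$ and the attention vectors
$s_a^u$. Suppose a minor is nonzero for some $z$ and some vectors $s_a^u\in\R^n$ of sum
one, chosen without regard to $z$. Substitute $s^u_{aj}=E^u_{aj}/\sum_lE^u_{al}$ and clear
denominators. The result is a nonzero polynomial in $(z,E)$. By Lemma~\ref{lem:exp}, the
true minor is nonzero for a.e.\ $z$.

\textbf{Step 2: the span of one row.} Fix free entries for which each $\cT_u$ has the
generic dimension and each $v_u\ne0$. Take $X$ such that $\delta\cdot v_u\ne0$ for every
$u$ and every difference $\delta$ of distinct tokens. Let $\mathcal R_a$ be the span of
row $a$ as the vectors $(s_a^u)_u$ vary.

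Put $s_a^u=\lambda e_j+(1-\lambda)e_l$ and $\delta=x_{ij}-x_{il}$, keeping the other units
fixed. Row $a$ becomes the functional
\[
\lambda(1-\lambda)(\delta\cdot v_u)\,x_a^\top B_u\delta+\lambda\,\dot v_u^\top\delta
+(\text{terms independent of }\lambda).
\]
Comparing coefficients in $\lambda$ shows that $\mathcal R_a$ contains both
$x_a^\top B_u\delta$ and $\dot v_u^\top\delta$.

Different rows involve different attention vectors, and a minor is linear in each row.
So if we can select $m$ independent functionals from $m$ different spaces $\mathcal R_a$,
then some choice of attention vectors gives rank at least $m$.

\textbf{Step 3: assigning tokens to units.} Put $m_1=\min\{|\Omega|,Up\}$ and
$m_2=\min\{|\Omega|-m_1,\,UD\,\mathbf 1_{V\in\cM}\}$. Since $p\ge D$, we have $m_2\le m_1$,
and so $m_2\le|\Omega|/2$. Choose a base token in each sequence, outside $\Omega$ when
possible. Since $n\ge2$, at least half of $\Omega$ consists of non-base tokens.

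Assign $m_2$ of these to the units, at most $D$ to each. For such a token, select
$\dot v_u^\top(x_a-x_{\mathrm{base}})$. Within a unit these are independent for a.e.\ $X$.
Assign $m_1$ other tokens of $\Omega$ to the units, at most $p$ to each. For these, select
the functionals $x_a^\top B_u\delta_a$ of Lemma~\ref{lem:transversal}, which are also
independent within a unit for a.e.\ $X$. The groups involve disjoint variables, so all
$m_1+m_2$ functionals are independent. This number is the claimed rank.
\end{proof}

\subsection{Proof of the Lemmas in Section \ref{sec:lem2}}

\begin{proof}[Proof of Lemma \ref{lem:trunc}]
Replace $Y_j$ by $Y_j\mathbf 1_{\|Y_j\|\le R}\preceq Y_j$. By Cauchy--Schwarz, the sum of
the means changes in norm by at most $D^Ce^{-c\ell^2/2}\le\mu/2$. Now apply \eqref{eq:low}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mean}]
\textbf{Step 1: reduction to one token.} Fix $\kappa$ and $v$. The variables
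$\xi_a=\sqrt D\,w\cdot x_a/\|x_a\|$ are standard normal. Their correlations satisfy
$|\theta_{ab}|\le3\ell/\sqrt D$ for $a\ne b$. The vector $\tau_a''$ is a bounded function
of $\xi_a$. Let $\psi_{a,m}$ be its coefficients in the orthonormal Hermite basis. Then
\[
\E_w[\tau_a''\cdot\tau_b'']=\sum_{m\ge0}\theta_{ab}^m\,\psi_{a,m}\cdot\psi_{b,m}.
\]
For $m\ge m_0:=\lceil2\gamma\rceil+1$, Gershgorin's theorem gives
$[\theta_{ab}^m]_{a,b}\succeq I/2$. By the Schur product theorem,
\begin{equation}\label{eq:diag}
\E_w\Gamma\succeq\frac D6\operatorname{diag}\Big(\sum_{m\ge m_0}\|\psi_{a,m}\|^2\Big)_a.
\end{equation}

Fix $a=(i,k)$. Let $j^*$ maximize $\kappa\cdot x_{ij}$, and put
$e=(0,x_{ij^*}'')/\|x_{ij^*}''\|$. Regard $s_a$ as a function of $\xi=\xi_a$, and define
\[
\varphi(\xi)=e^\top\Sigma_i(s_a)e=\sum_{j<l}s_{aj}s_{al}\,\big(e\cdot(x_{ij}-x_{il})\big)^2.
\]
Let $\varphi_0$ be the part of its Hermite expansion of degree below $m_0$. Put
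$\epsilon=\|\varphi-\varphi_0\|$, where norms of functions are taken in Gaussian $L^2$.

We have $\psi_{a,m}=\Psi_mv$, where $\Psi_m$ is the $m$th Hermite coefficient of the lower
block of rows of $\Sigma_i(s_a)$. This matrix does not depend on $v$, and
$\E_v\|\Psi_mv\|^2=\|\Psi_m\|_F^2/D\ge(e''^\top\Psi_me)^2/D$. Hence
\begin{equation}\label{eq:tail}
\E_v\sum_{m\ge m_0}\|\psi_{a,m}\|^2\ge\epsilon^2/D.
\end{equation}

\textbf{Step 2: a gap between the keys.} Let $\mathcal E$ be the overwhelming event
$\max_j|\kappa\cdot x_{ij}|\le\ell$. Let $\mathcal C_j$ be the open cone of vectors
$\kappa$ for which $j$ is the unique maximizer. Translate $\mathcal C_j\cap\mathcal E$ by
$x_{ij}/(\ell D)$. By regularity, this increases $\kappa\cdot(x_{ij}-x_{il})$ by at least
$1/(2\ell)$ for every $l\ne j$. It multiplies the Gaussian density by
\[
\exp\Big(-\frac{\kappa\cdot x_{ij}}\ell-\frac{\|x_{ij}\|^2}{2\ell^2D}\Big)\ge e^{-2}.
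\]
The translated sets stay in their own cones, so they are disjoint. Thus the largest of the
numbers $\kappa\cdot x_{ij}$ exceeds all others by at least $1/(2\ell)$ with probability at
least $e^{-2}\Pr(\mathcal E)$. This gap and $\mathcal E$ hold together with probability at
least $1/10$. Fix such a $\kappa$.

\textbf{Step 3: $\varphi$ is far from low-degree polynomials.} The scores at token $a$ are
$\ell^3\xi\,(\|x_a\|/\sqrt D)\,\kappa\cdot x_{ij}$, and $\|x_a\|/\sqrt D\in[0.8,1.2]$.
Write $s^*(\xi)=s_{aj^*}$. Then $s^*(0)=1/n\le1/2$. The gap gives
$1-s^*(\xi)\le ne^{-\ell^2/3}$ for $\xi\ge1$. The derivative of $\log(s^*/(1-s^*))$ lies
in $[0,3\ell^4]$. So $s^*\in[1/2,3/4]$ on a subinterval of $[0,1]$ of length at least
$1/(3\ell^4)$.

By regularity, $\sqrt D/2\le e\cdot(x_{ij^*}-x_{il})\le\sqrt D$ for $l\ne j^*$. Since
$\varphi$ is a variance, this gives
\[
\tfrac14Ds^*(1-s^*)\le\varphi\le D(1-s^*).
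\]
Consequently $\|\varphi\|\ge cD\ell^{-2}$, while $0\le\varphi\le1$ on $[1,\infty)$. All
norms on polynomials of degree below $m_0$ are equivalent, so
$\|\varphi_0\|\le C\|\varphi_0\mathbf 1_{[1,\infty)}\|\le C(1+\epsilon)$. Therefore
$cD\ell^{-2}\le\|\varphi\|\le\epsilon+C(1+\epsilon)$, which gives $\epsilon\ge cD\ell^{-2}$.

By Step 2, $\E_\kappa\epsilon^2\ge cD^2\ell^{-4}$ for every $a$. Combining this with
\eqref{eq:diag} and \eqref{eq:tail} proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:norm}]
Fix $\omega$ with $\|v\|\le2$, which is an overwhelming event. Let $\Pi$ project onto
$\operatorname{span}(w',\kappa',v')\oplus\operatorname{span}(w'',\kappa'',v'')$, a space of
dimension at most six. Condition on all the vectors $\Pi x_a$, and assume the overwhelming
event $\max_a\|\Pi x_a\|\le\ell$. The coefficients $\pi_{aj}$ are then fixed, and
$\sum_j|\pi_{aj}|\le2\max_j|v\cdot x_{ij}|\le4\ell$.

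Conditionally, all the vectors $x_a'$ and $x_b''$ are independent, and their second moment
matrices are at most $(1+\ell^2)I$. In particular, $x_a'$ is independent of $\tau_a''$.
Minkowski's inequality gives $\E[\tau_a''\tau_a''^\top]\preceq16\ell^2(1+\ell^2)I$. So the
Kronecker product $z_a=x_a'\otimes\tau_a''$ satisfies $\E[z_az_a^\top]\preceq C\ell^6I$.

The matrix $\Gamma$ is the Gram matrix of the $z_a$. Hence $\|\Gamma\|=\|\sum_iY_i\|$,
where the matrices $Y_i=\sum_kz_{ik}z_{ik}^\top$ are conditionally independent. If $X$ is
regular, then
\[
\|Y_i\|\le\|X_i\|^2\max_k\|\tau_{ik}\|^2\le R:=110\,\ell^2D(n+D).
\]
Apply \eqref{eq:up} to the matrices $Y_i\mathbf 1_{\|Y_i\|\le R}$ with
$t=C\ell^6Nn+\ell^2R$. The failure probability is at most $D^22^{-\ell^2}$. The truncation
has no effect when $X$ is regular, so the lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:kernel}}

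We check Lemma~\ref{lem:rank} for Gaussian attention, with $\cM=\{Q\}$ and units that are
single heads or pairs with $\rho=d$. Let $\dot Q_u$ be the direction of the query matrix.
For a pair, it is the difference of the two directions. Row $a=(i,k)$ of the Jacobian is
the functional
\[
\frac1{\sqrt d}\sum_u\sum_js^u_{aj}\,(x_{ij}\cdot v_u)\;
x_a^\top\dot Q_u\big((W_u^K)^\top x_{ij}-(W_u^Q)^\top x_a\big).
\]
In particular, the rank is at most $UDd$ everywhere.

The exponent of $s^u_{aj}$ is a polynomial with zero constant term. It contains the
monomial \eqref{eq:mono}, and no other exponent does. By Lemma~\ref{lem:exp}, the
$s^u_{aj}$ may be treated as free real numbers. Take $X$ with all $x_{ij}\cdot v_u\ne0$.
The row is linear in the $s^u_{aj}$, so its span contains each summand. Subtracting two
rescaled summands shows that the span contains
\[
x_a^\top B_u(x_{ij}-x_{il}),\qquad B_u=\dot Q_u(W_u^K)^\top/\sqrt d.
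\]
These are the functionals used in Step 3 of the proof of Lemma~\ref{lem:rank}. That step
now applies with $p=Dd$ and $m_2=0$. The Gaussian model is also smooth and definable in the
real exponential field, so the arguments of Section~\ref{sec:proofmain} give the stated
conclusions. \qed

\end{document}
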